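\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\score}{\widehat{\rho}}

\begin{document}
\title{Pseudo-diagonal Dominance in Randomized QR with Column Pivoting:\\
Counterexamples and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized QR with column pivoting (RQRCP) selects $k$ of the $n$ columns
of a matrix by looking at one Gaussian sketch. The reliability theorem of
Xiao, Gu and Langou asserts that oversampling logarithmic in $nk$ makes
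every pivot nearly as long as the greedy one. That theorem cannot be proved
at its stated strength, because it is false. For every fixed block size and
accuracy we give matrices on which, with probability tending to one, a
pivot is too short by a factor of order $\sqrt{k}/\log k$.

We prove the same conclusion for the same algorithm with oversampling of
order $k\log(9n/k)$. The proof uses one $2\times2$ determinant and one union
bound. For $n=2k$ and high accuracy, this oversampling is optimal up to a
constant factor. If the sketch is redrawn for each pivot, the same proof
gives the original logarithmic bound with a smaller constant.
\end{abstract}

\section{Introduction}
\subsection{Pseudo-diagonal dominance}
Let $A\in\R^{m\times n}$ and $1\le k\le\min(m,n)$, and let $A\Pi=QR$, with
$R=(r_{ij})$, be a $k$-step QR factorization with column interchanges.
Given $\eps\in(0,1)$, put $\gamma=\sqrt{(1-\eps)/(1+\eps)}$. We call $R$
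\emph{pseudo-diagonally dominant} if
\begin{equation}\label{eq:dom}
|r_{ii}|\ge\gamma\Big(\sum_{t=i}^m r_{tj}^2\Big)^{1/2}
\quad(1\le i\le k,\ i<j\le n).
\end{equation}
Classical QR with column pivoting (QRCP) achieves this with $\gamma=1$.

RQRCP \cite{DG17,MQHG} finds its pivots, $b$ at a time, from a Gaussian
sketch with $b+p$ rows. The main theorem of Xiao, Gu and Langou
\cite[Theorem~2]{XGL} states that, for every $A$ and all
$\eps,\Delta\in(0,1)$, RQRCP satisfies \eqref{eq:dom} with probability at
least $1-\Delta$ whenever
\begin{equation}\label{eq:old}
p\ge\Big\lceil\frac{4}{\eps^2-\eps^3}\log\frac{2nk}{\Delta}\Big\rceil-1 .
\end{equation}

\subsection{Adaptivity in randomized linear algebra}
The argument in \cite{XGL} treats the sketching matrix $\Omega$ as standard
Gaussian after conditioning on $\Pi$. However, $\Pi$ is computed from
$\Omega$. Already for $A=I_2$, the event $\Pi=I_2$ forces
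$\|\Omega e_2\|\le\|\Omega e_1\|$. Duersch and Gu analyzed this dependence
in \cite[Section~3.3]{DG17}. They later remarked that both they and
\cite{XGL} proceed as if it were absent \cite[Section~3.3]{DG20}. We know
of no earlier demonstration that the statement itself fails.

There is a known way to make such an analysis rigorous. For sketched greedy
reduced bases, Balabanov and Nouy \cite[Section~5.1]{BN} either redraw the
sketch at each step or take a union bound over all outcomes of the
algorithm. We use both ideas. Their analysis rests on subspace embeddings,
as do the analyses of sketched rank-revealing QR in \cite{CQRRPT,GX}. Ours
replaces the embedding by a direct comparison of two vectors. That
comparison is a standard Chernoff bound for an indefinite quadratic form,
the device used in \cite{DaGu}.

Norm sketches are also known to fail on adaptively chosen inputs \cite{HW}.
The attacks in \cite{CN,CNSS} add up many vectors with signs that depend on
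the sketch. Our counterexamples borrow this principle. The difference is
that $A$ must be fixed in advance, so the signs and the sum have to be
produced by RQRCP itself.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Corrected reliability theorem:} Theorem~\ref{thm:main} proves
\eqref{eq:dom} for the unmodified algorithm, for all matrices and block
sizes, with $p$ proportional to $k\log(9n/k)$. It needs no
Johnson--Lindenstrauss theorem and no subspace embedding.
Corollary~\ref{cor:fresh} recovers \eqref{eq:old} for a sketch that is
redrawn at every pivot.

\item \textbf{Disproof of the original statement:}
Theorem~\ref{thm:counter} shows that \eqref{eq:old} is insufficient for
every fixed $b$, $\eps$ and $\Delta$. A change of hypothesis is therefore
unavoidable.

\item \textbf{Necessity of linear oversampling:} Theorem~\ref{thm:lower}
shows that the coefficient of $\eps^{-2}$ must grow linearly in $k$, even
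if all pivots lie in one block.
\end{itemize}

\section{Randomized QRCP}
\subsection{Introduction to RQRCP}
Arithmetic is exact, norms are Euclidean or spectral, and logarithms are
natural. Fix a block size $b\ge1$ and an oversampling size $p\ge0$, and
write $\ell=b+p$. RQRCP \cite[Algorithm~2]{XGL} draws
$\Omega\in\R^{\ell\times m}$ with independent $\mathcal N(0,1)$ entries and
sets $B=\Omega A$. It repeats the following steps until it has $k$ pivots,
shortening the last block if necessary.
\begin{enumerate}
\item Select $b$ columns by $b$ steps of QRCP on $B$.
\item Eliminate these columns of $A$, in the same order, by unpivoted QR.
\item Update $B$ to a sketch of the new trailing matrix.
\end{enumerate}

\subsection{Updating formulas and the pivot rule}
Let $a_1,\dots,a_n$ be the columns of $A$. For an index set $J$, let $P_J$
be the orthogonal projector onto $\{a_j:j\in J\}^\perp$.

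Suppose the first block selects $A_1=Q_1R_{11}$, with index set $J$. Let
$A_2$ hold the other columns, and put $R_{12}=Q_1^TA_2$ and
$B_t=\Omega A_t$. Up to an orthogonal factor on the left, which does not
affect QRCP, the two updating formulas of \cite{XGL} compute
\[
B_2-B_1R_{11}^{-1}R_{12}=B_2-\Omega Q_1R_{12}=\Omega P_JA_2 .
\]
By induction, each block runs QRCP on $\Omega P_SA$, where $S$ indexes the
pivots of the completed blocks. (Almost surely, $R_{11}$ is singular only
if the pivots already span the range of $A$. The remaining inequalities in
\eqref{eq:dom} then read $0\ge0$.)

Let $T$ index the pivots already chosen in the current block, so that
$|T|\le b-1$. Put
\[
P=P_{S\cup T},\qquad W=\operatorname{span}\{P_Sa_t:t\in T\}.
\]
For every $a$ we have $Pa\perp W$ and $P_Sa-Pa\in W$. The next pivot is
therefore a remaining column with the largest \emph{score}
\begin{equation}\label{eq:score}
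\score(a)=\dist(\Omega P_Sa,\Omega W)=\dist(\Omega Pa,\Omega W).
\end{equation}
Call $Pa$ the \emph{residual} of $a$. Condition \eqref{eq:dom} says that,
at each step, the residual of the pivot has norm at least
$\gamma\max_j\|Pa_j\|$.

\subsection{Probability analysis of RQRCP}
\begin{thm}[Corrected pseudo-diagonal dominance]\label{thm:main}
For every $A\in\R^{m\times n}$, $b\ge1$, $p\ge0$ and $\eps\in(0,1)$, RQRCP
with target rank $k$ violates \eqref{eq:dom} with probability at most
\[
(9n/k)^k\,(1-\eps^2)^{(p+1)/2}.
\]
In particular, \eqref{eq:dom} holds with probability at least $1-\Delta$ if
\begin{equation}\label{eq:new}
p\ge\Big\lceil\frac{2}{\eps^2}
\Big(k\log\frac{9n}{k}+\log\frac1\Delta\Big)\Big\rceil-1 .
\end{equation}
\end{thm}

We first bound the chance of one wrong comparison, and then count the
comparisons that the algorithm could make.

\begin{lem}\label{lem:two}
Fix a subspace $W\subset\R^m$ with $\dim W\le b-1$, and vectors
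$x,y\perp W$ with $\|x\|<\gamma\|y\|$. Then
\[
\Prob\big(\dist(\Omega x,\Omega W)\ge\dist(\Omega y,\Omega W)\big)
\le(1-\eps^2)^{\frac{p+1}{2}}.
\]
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
The restrictions of $\Omega$ to $W$ and $W^\perp$ are independent.
Condition on the first. In an orthonormal basis of $(\Omega W)^\perp$, the
two distances are $\|Gx\|$ and $\|Gy\|$, where $G$ is standard Gaussian
with $d\ge p+1$ rows.

If $x=0$ the probability is zero. Otherwise, lengthening $x$ only enlarges
the event, so after scaling we may take $\|x\|^2=1-\eps$ and
$\|y\|^2=1+\eps$. Put $K=xx^T-yy^T$ and $s=\eps/(1-\eps^2)$. The matrix
$I-sK$ is positive definite because $s\|x\|^2<1$, and
\begin{align*}
\det(I-sK)&=(1-s\|x\|^2)(1+s\|y\|^2)+s^2\ip{x}{y}^2\\
&\ge\frac1{1+\eps}\cdot\frac1{1-\eps}.
\end{align*}
Markov's inequality and the Gaussian integral now give
\begin{align*}
\Prob(\|Gx\|\ge\|Gy\|)&\le\E\,e^{s(\|Gx\|^2-\|Gy\|^2)/2}\\
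&=\det(I-sK)^{-d/2}\le(1-\eps^2)^{d/2},
\end{align*}
and $d\ge p+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
List all triples $(S,T,j)$ in which $S$, $T$ and $\{j\}$ are disjoint,
$|T|<b$ and $|S|+|T|<k$. For each triple, define $P$, $W$ and $\score$ as
above, and fix an index $j^*$ maximizing $\|Pa_{j^*}\|$. Call the triple
\emph{bad} if $\|Pa_j\|<\gamma\|Pa_{j^*}\|$. The list of bad triples does
not depend on $\Omega$.

If \eqref{eq:dom} fails, then $\score(a_j)\ge\score(a_{j^*})$ for some bad
triple. By Lemma~\ref{lem:two}, each of these events has probability at
most $(1-\eps^2)^{(p+1)/2}$. Grouped by $i=|S|+|T|+1$, the triples number
at most
\[
\sum_{i=1}^k\binom ni\,i\,2^{i-1}\le3^k\Big(\frac{en}{k}\Big)^k
\le\Big(\frac{9n}{k}\Big)^k .
\]
The union bound gives the first assertion, and $1-\eps^2\le e^{-\eps^2}$
gives the second.
\end{IEEEproof}

\begin{cor}[Redrawn sketches]\label{cor:fresh}
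Take $b=1$ and use a new, independent $\Omega$ for each pivot. Then
\eqref{eq:dom} holds with probability at least $1-\Delta$ whenever
$p+1\ge2\eps^{-2}\log(nk/\Delta)$, and hence under \eqref{eq:old}.
\end{cor}

\begin{IEEEproof}
Given the earlier sketches, $S$ is fixed and $T$ is empty. Each of the $k$
steps thus involves at most $n$ bad triples.
\end{IEEEproof}

The example in \cite{XGL} has $n=1000$, $k=200$, $\eps=0.5$ and
$\Delta=0.05$, for which \eqref{eq:old} asks for $p\ge508$.
Theorem~\ref{thm:main} asks for $p\ge6114$, and Corollary~\ref{cor:fresh}
for $p\ge121$.

\section{Pathological Matrices for RQRCP}
\subsection{Failure of logarithmic oversampling}
\begin{thm}[Counterexample]\label{thm:counter}
Let $b\ge1$, $p\ge0$ and $k\ge18$, with $b$ dividing $k-1$, and put
$N=k-2$. There is a matrix $A\in\R^{(2k-2)\times(3k-3)}$ of full row rank
on which RQRCP returns
\begin{equation}\label{eq:fail}
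|r_{kk}|\le\frac{4\pi\ell}{\sqrt N}\,
\max_{j>k}\Big(\sum_{t=k}^m r_{tj}^2\Big)^{1/2}
\end{equation}
with probability at least $1-40b\ell/N-1/(4\ell)$.
\end{thm}

To see that this disproves \cite[Theorem~2]{XGL}, fix any $b$, $\eps$ and
$\Delta$, take equality in \eqref{eq:old}, and let $k\to\infty$. Then
$\ell=\Theta(\log k)$. The factor in \eqref{eq:fail} tends to zero and the
probability tends to one. The maximum is positive because $A$ has rank
greater than $k$, so \eqref{eq:dom} fails.

\subsubsection{The matrix}
Name the coordinate vectors of $\R^{2N+2}$ as $e_1,\dots,e_N$,
$f_0,\dots,f_N$ and $z$. Let $M$ be a large integer, and put
$M_i=M^{N+3-i}$ and $\lambda=N/(8\pi\ell)$. For each $1\le i\le N$, the
matrix $A$ has a \emph{group} of three columns
\[
M_ie_i+Mf_0,\qquad M_ie_i+f_i,\qquad M_ie_i-f_i .
\]
Its last three columns are
\[
M^2f_0,\qquad w=\frac12\sum_{i=1}^NM_ie_i,\qquad \lambda z .
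\]
These columns span $\R^{2N+2}$. The algorithm will take one column from
each group, and the residual of $w$ will record its choices.

\subsubsection{The first $k-1$ pivots}
Write $g_i=\Omega e_i$ and $h_i=\Omega f_i$. Let $\Theta_i$ be the
orthogonal projector onto the complement of those $g_j$, $j<i$, for which
steps $j$ and $i$ lie in the same block. There are fewer than $\ell$ of
them. For $i\le N$ we may therefore write, almost surely,
$\Theta_ig_i=c_iu_i$ with $c_i>0$ and $\|u_i\|=1$. Define
\[
\tau_i=\begin{cases}
\sign\ip{u_i}{h_i}&\text{if }\ip{u_i}{h_0}<0,\\
0&\text{otherwise.}
\end{cases}
\]
None of these quantities depends on $M$. Let $\phi_i=\tau_if_i$ if
$\tau_i\ne0$, and $\phi_i=Mf_0$ if $\tau_i=0$.

\begin{lem}\label{lem:path}
For almost every $\Omega$ the following holds once $M$ is large enough.
Pivot $i$ is $M_ie_i+\phi_i$ for $1\le i\le N$, and pivot $N+1$ is
$M^2f_0$.
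\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:path}]
Fix $\Omega$, let $M\to\infty$, and use induction on the step $i$. By
\eqref{eq:score}, $\score(a)=\|La\|$, where $L$ is $\Omega P$ followed by
the projection onto $(\Omega W)^\perp$. The map $L$ annihilates the earlier
pivots, and $\|L\|\le\|\Omega\|$. For $j<i$, pivot $j$ divided by $M_j$
tends to $e_j$, and the $g_j$ of one block are linearly independent. Both
projectors in $L$ therefore converge, and
\[
Le_i\to c_iu_i\quad(i\le N),\qquad Lf_j\to\Theta_ih_j\quad(0\le j\le N).
\]

For $j<i$ we have $L(M_je_j)=-L\phi_j=O(M)$. Hence, if $i\le N$, the
columns of group $i$ have score $(c_i+o(1))M_i$, the column $w$ has score
$(c_i/2+o(1))M_i$, and all other columns have score $o(M_i)$. So the pivot
lies in group $i$.

Since $M_i\ge M^3$, each $f\in\{Mf_0,f_i,-f_i\}$ satisfies
\[
\frac{\|L(M_ie_i+f)\|^2-M_i^2\|Le_i\|^2}{2M_i}=\ip{Le_i}{Lf}+o(1).
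\]
The three values of the right side are
\[
M\big(c_i\ip{u_i}{h_0}+o(1)\big)\quad\text{and}\quad
\pm c_i\ip{u_i}{h_i}+o(1).
\]
Both inner products are almost surely nonzero, so $f=\phi_i$ eventually
gives the largest value.

At step $N+1$, the column $M^2f_0$ has score
$(\|\Theta_{N+1}h_0\|+o(1))M^2$, and $\Theta_{N+1}h_0\ne0$ almost surely.
Every other column has score $O(M)$.
\end{IEEEproof}

\subsubsection{The last pivot}
It remains to compare $w$ with $\lambda z$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:counter}]
Suppose the first $k-1=N+1$ pivots are those of Lemma~\ref{lem:path}. Then
$Pf_0=0$, $Pz=z$ and $P(M_ie_i)=-\tau_iPf_i$, so
\[
Pw=-\frac12P\sum_{i=1}^N\tau_if_i,\qquad\|Pw\|\le\frac{\sqrt N}{2}.
\]
The unused columns of the groups have residual norm at most
$2\le\sqrt N/2$. Since $\sqrt N/2=(4\pi\ell/\sqrt N)\lambda$, inequality
\eqref{eq:fail} holds whenever pivot $k$ is not $\lambda z$.

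Step $k$ opens a block, so $W=\{0\}$. Also $Pf_i\to f_i$ for $i\ge1$ as
$M\to\infty$. With $q=h_0/\|h_0\|$ and $X_i=-\tau_i\ip{h_i}{q}$, we obtain
$\score(\lambda z)=\lambda\|\Omega z\|$ and
\begin{equation}\label{eq:w}
\lim_{M\to\infty}\score(w)=\frac12\Big\|\sum_{i=1}^N\tau_ih_i\Big\|
\ge\frac12\sum_{i=1}^NX_i .
\end{equation}

Condition on $h_0$. By rotation invariance, $u_i$ is uniform on the unit
sphere, and it is independent of $h_i$. Writing a standard Gaussian vector
as its length times its direction shows that
$\sqrt\ell\;\E|\ip{u_i}{q}|\ge\sqrt{2/\pi}$. Given $u_i$, the mean of
$\sign\ip{u_i}{h_i}\,h_i$ is $\sqrt{2/\pi}\,u_i$. Consequently
\[
\E X_i=\sqrt{\frac2\pi}\cdot\frac12\,\E|\ip{u_i}{q}|
\ge\frac1{\pi\sqrt\ell},\qquad \E X_i^2\le1 .
\]
The sums of the $X_i$ over different blocks are conditionally independent.
A sum of $t\le b$ terms has variance at most $t^2\le bt$, so $\sum_iX_i$
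has variance at most $bN$. Chebyshev's inequality yields
\[
\Prob\Big(\sum_iX_i\le\frac{N}{2\pi\sqrt\ell}\Big)\le\frac{4\pi^2b\ell}{N}.
\]
It also yields $\Prob(\|\Omega z\|\ge2\sqrt\ell)\le2/(9\ell)$, because
$\|\Omega z\|^2$ has mean $\ell$ and variance $2\ell$.

Outside these two events, which do not depend on $M$, \eqref{eq:w} gives
\[
\lim_{M\to\infty}\score(w)>\frac{N}{4\pi\sqrt\ell}
=2\lambda\sqrt\ell>\score(\lambda z),
\]
so \eqref{eq:fail} holds for all large $M$. By Fatou's lemma, the
probability of \eqref{eq:fail} has lower limit at least
$1-4\pi^2b\ell/N-2/(9\ell)$ as $M\to\infty$. This strictly exceeds the
stated bound, so a fixed, sufficiently large $M$ gives the required matrix.
\end{IEEEproof}

\subsection{Necessity of linear oversampling}
The preceding matrix has widely separated scales and uses many blocks. The
next has bounded entries and also covers $b=k$, where no updated sketch is
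ever used.

\begin{thm}[Lower bound]\label{thm:lower}
Fix $b\ge1$ and $k\ge20$. There are matrices
$A_\eps\in\R^{(k+1)\times2k}$, $0<\eps<1/2$, of full row rank and with
entries in $[-2,2]$, with the following property. Along any sequence with
$\ell\to\infty$ and $\eps^2\ell\le(k-1)/25$,
\[
\limsup\,\Prob\big(\text{RQRCP on $A_\eps$ satisfies \eqref{eq:dom}}\big)
\le\frac{20}{k}.
\]
\end{thm}

\begin{IEEEproof}
Now let $N=k-1$, and name the coordinate vectors $e_0,\dots,e_N$ and $z$.
Put $\delta=N^{-1/2}<1/4$ and fix $2\ge\mu_1>\dots>\mu_N>1$. The columns of
$A_\eps$ are
\[
\mu_i(e_i\pm\delta e_0)\quad(1\le i\le N),\qquad e_0,\qquad
z_\eps=\sqrt{\tfrac12-\eps}\;z .
\]

\emph{The limit of the scores.} Write
$\Omega^T\Omega=\ell I+\sqrt\ell\,H_\ell$. By the central limit theorem,
$H_\ell$ converges in law to a symmetric matrix $H$. The entries of $H$ on
and below the diagonal are independent centered Gaussians, with variance
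$2$ on the diagonal and $1$ off it. The scores depend on $\Omega$ only
through $H_\ell$. By Skorokhod's representation theorem we may thus assume
that $H_\ell\to H$ almost surely.

Let $x=Pa$ and $y\in W$, so that $x\perp y$. Once
$\|H_\ell\|\le\sqrt\ell/2$,
\begin{align*}
\|\Omega(x+y)\|^2-\|\Omega x\|^2
&\ge\frac\ell2\|y\|^2-2\sqrt\ell\,\|H_\ell\|\|x\|\|y\|\\
&\ge-2\|H_\ell\|^2\|x\|^2 .
\end{align*}
Minimizing over $y$, and noting that $y=0$ is allowed, gives
\begin{equation}\label{eq:lin}
\score(a)^2=\ell\|x\|^2+\sqrt\ell\,\big(x^THx+o(1)\big)
\end{equation}
for every column $a$ at every step.

\emph{The first $N$ pivots.} Define $v_0=e_0$ and
\[
Z_i=\frac{e_i^THv_{i-1}}{\|v_{i-1}\|},\quad \sigma_i=\sign Z_i,\quad
v_i=v_{i-1}-\delta\sigma_ie_i .
\]
The vector $v_{i-1}$ lies in the span of $e_0,\dots,e_{i-1}$ and is
determined by the entries $H_{jt}$ with $t<j<i$. Hence the $Z_i$ are
independent standard Gaussians, and they are independent of the diagonal of
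$H$.

We claim that, for large $\ell$, pivot $i$ is
$\mu_i(e_i+\sigma_i\delta e_0)$. Assume this for the earlier pivots. Then
$v_{i-1}$ spans their orthogonal complement within
$\operatorname{span}(e_0,\dots,e_{i-1})$, so
$Pe_0=v_{i-1}/\|v_{i-1}\|^2$. The unused column of a pair $j<i$ has
residual $-2\mu_j\sigma_j\delta Pe_0$, and $2\mu_j\delta<1$. A pair
$j\ge i$ has residuals $\mu_j(e_j\pm\delta Pe_0)$. The two residuals of
pair $i$ therefore have equal length, and exceed all others by a margin
independent of $\ell$. By \eqref{eq:lin}, one of them is selected. Their
squared scores differ by
\[
\sqrt\ell\,\big(4\mu_i^2\delta Z_i/\|v_{i-1}\|+o(1)\big),
\]
so the sign $\sigma_i$ wins. This proves the claim.

\emph{The last pivot.} At step $k$ we have $\|v_N\|^2=2$ and $Pe_0=v_N/2$.
The unused columns of the pairs have smaller scores than $e_0$. Since
$\eps\to0$, \eqref{eq:lin} gives
\begin{equation}\label{eq:last}
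\frac{\score(z_\eps)^2-\score(e_0)^2}{\sqrt\ell/2}
=z^THz-\tfrac12v_N^THv_N-2\eps\sqrt\ell+o(1).
\end{equation}
The recursion for $v_i$, together with $\|v_{i-1}\|\ge1$, gives
\[
v_i^THv_i\le v_{i-1}^THv_{i-1}-2\delta|Z_i|+\delta^2H_{ii}.
\]
Hence $z^THz-\frac12v_N^THv_N$ is at least
\[
Y=z^THz-\frac{H_{00}}2-\frac1{2N}\sum_{i=1}^NH_{ii}
+\frac1{\sqrt N}\sum_{i=1}^N|Z_i| .
\]
This variable has mean $\sqrt{2N/\pi}$ and variance
$2+\frac12+\frac1{2N}+1-\frac2\pi<3$. By Chebyshev's inequality,
\[
\Prob\big(Y\le\tfrac25\sqrt N\big)
\le\frac{3}{(\sqrt{2/\pi}-2/5)^2N}\le\frac{19}{N}\le\frac{20}{k}.
\]
By hypothesis, $2\eps\sqrt\ell\le\frac25\sqrt N$. So if
$Y>\frac25\sqrt N$, then \eqref{eq:last} is eventually positive and pivot
$k$ is $z_\eps$. In that case $r_{kk}^2/\|Pe_0\|^2=1-2\eps<\gamma^2$, and
\eqref{eq:dom} fails. Fatou's lemma completes the proof.
\end{IEEEproof}

Appending zero rows to $A_\eps$ changes no score, so requiring $m\gg\ell$
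does not remove this example.

Consider a rule $p=\lceil C/(\eps^2-\eps^3)\rceil-1$ with $C>0$ independent
of $\eps$, as in \eqref{eq:old}. Then $\eps^2\ell\to C$ as $\eps\to0$. For
$n=2k$ and $k\ge20$, the rule can guarantee a success probability
$1-\Delta>20/k$ for all $\eps$ only if $C\ge(k-1)/25$. By
Theorem~\ref{thm:main}, $C=6k+2\log(1/\Delta)$ is enough.

For instance, take $k=2000$, $n=4000$ and $\Delta=0.05$. Then
\eqref{eq:old} has $C<79<(k-1)/25$. For every fixed block size, the success
probability on $A_\eps$ has upper limit at most $0.01$ as $\eps\to0$,
whereas \cite[Theorem~2]{XGL} asserts that it is at least $0.95$.

\section{Conclusion}
With a single Gaussian sketch, logarithmic oversampling does not make RQRCP
pseudo-diagonally dominant on all matrices. Condition \eqref{eq:new} does,
by a comparison of two vectors and a count of pivot histories. Its linear
dependence on $k$ cannot be removed. We have not determined whether the
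factor $\log(n/k)$ is needed when $n\gg k$.

Results deduced from \cite[Theorem~2]{XGL} can invoke
Theorem~\ref{thm:main} instead, with \eqref{eq:new} in place of
\eqref{eq:old}. The counterexamples are worst-case constructions. They do
not conflict with the good behavior of small oversampling sizes observed in
\cite{DG17,MQHG,XGL}.

\begin{thebibliography}{11}
\bibitem{DG17}
J.~A. Duersch and M.~Gu, ``Randomized QR with column pivoting,''
\emph{SIAM J. Sci. Comput.}, vol.~39, no.~4, 2017; arXiv:1509.06820.

\bibitem{MQHG}
P.-G. Martinsson, G.~Quintana-Ort\'i, N.~Heavner, and R.~van~de Geijn,
``Householder QR factorization with randomization for column pivoting
(HQRRP),'' \emph{SIAM J. Sci. Comput.}, vol.~39, no.~2, pp.~C96--C115,
2017.

\bibitem{XGL}
J.~Xiao, M.~Gu, and J.~Langou, ``Fast parallel randomized QR with column
pivoting algorithms for reliable low-rank matrix approximations,'' in
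\emph{Proc. IEEE HiPC}, 2017; arXiv:1804.05138.

\bibitem{DG20}
J.~A. Duersch and M.~Gu, ``Randomized projection for rank-revealing matrix
factorizations and low-rank approximations,'' \emph{SIAM Review}, vol.~62,
no.~3, 2020; arXiv:2008.04447.

\bibitem{BN}
O.~Balabanov and A.~Nouy, ``Randomized linear algebra for model reduction.
Part~I: Galerkin methods and error estimation,'' arXiv:1803.02602, 2018.

\bibitem{CQRRPT}
M.~Melnichenko, O.~Balabanov, R.~Murray, J.~Demmel, M.~W. Mahoney, and
P.~Luszczek, ``CholeskyQR with randomization and pivoting for tall matrices
(CQRRPT),'' arXiv:2311.08316, 2023.

\bibitem{GX}
L.~Grigori and Z.~Xue, ``Randomized strong rank-revealing QR for column
subset selection and low-rank matrix approximation,'' arXiv:2503.18496,
2025.

\bibitem{DaGu}
S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of Johnson and
Lindenstrauss,'' \emph{Random Structures and Algorithms}, vol.~22, no.~1,
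pp.~60--65, 2003.

\bibitem{HW}
M.~Hardt and D.~P. Woodruff, ``How robust are linear sketches to adaptive
inputs?'' arXiv:1211.1056, 2012.

\bibitem{CN}
Y.~Cherapanamjeri and J.~Nelson, ``On adaptive distance estimation,''
arXiv:2010.11252, 2020.

\bibitem{CNSS}
E.~Cohen, J.~Nelson, T.~Sarl\'os, and U.~Stemmer, ``Tricking the hashing
trick: A tight lower bound on the robustness of CountSketch to adaptive
inputs,'' arXiv:2207.00956, 2022.
\end{thebibliography}
\end{document}
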